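# Truthful Multi-Player Multi-Armed Walking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player multi-armed walking bandits, each player reaches only a changing subset of the arms, and the players avoid collisions by sharing these subsets. Existing algorithms take the shared subsets at face value. However, an optimal matching sends flexible players to worse arms, so a player can profit by hiding arms. We ask how much reward must be given up to remove this incentive without payments. For short-lived players with independent subsets, the worst-case answer is exactly one ninth. We give a collision-free learning algorithm that collects $8/9$ of the optimal reward up to sublinear regret, and we prove that no larger constant is possible. For arbitrary walks and long-lived players, we give a polynomial-time algorithm that collects a $0.72$ fraction. This exceeds the $1-1/e$ guarantee of random serial dictatorship. Our impossibility result also improves the bound of Dughmi and Ghosh for randomized truthful matching from $0.914$ to $8/9$.

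## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and learns their mean rewards from the outcomes (Auer, Cesa-Bianchi, and Fischer 2002). In the multi-player version, $N$ players face the same arms, and players who choose the same arm earn nothing.

Xiong and Li (2023) introduced *multi-player multi-armed walking bandits* (MPMAB-WA). Here player $i$ can reach only a local walking arm set $S_i(t)$ at time $t$. One of their examples is edge computing, where the players are user requests and the arms are servers within range. Their algorithm has all players share their sets in every round, and then seeks a matching of maximum estimated reward.

However, sharing can hurt the player who shares. Suppose arm 1 is better than arm 2, and both players report $\{1\}$. One of them, say player 1, receives arm 1. If she can also reach arm 2 and says so, the optimal matching moves her to arm 2. She therefore gains in every such round by hiding it. A player can prove that an arm is in range, for instance by relaying its signed beacon, but she cannot prove that it is out of range.

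In this paper, we ask: *what fraction of the optimal reward can be collected if the players must be willing to share their sets?* We obtain three results.

1. For short-lived players with independent sets, $8/9$ is achievable, even when the means and the stationary laws of the sets are unknown (Theorem 1).
2. For arbitrary sequences of sets and long-lived players, $0.72$ is achievable in polynomial time (Theorem 2).
3. In neither setting can a constant above $8/9$ be guaranteed, even by a central planner who knows the means (Theorem 3).

The first setting is thus settled. In the second, the exact constant remains open.

The main difficulty is that repairing one player's incentives changes the competition faced by the others. Our first policy, `Learn2Swap`, exchanges reports in a way that the other players cannot notice. Our second, `Learn2Split`, gives every player a fixed fraction of her marginal contribution, delivered as a lottery over arms.

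## 2 Related Work

Boursier and Perchet (2020) studied selfish players with full access to the arms. With common means and suitable sensing, they obtained approximate equilibria with logarithmic regret. They also proved impossibility for arbitrary player-dependent means. We show that private walking arm sets force linear regret even when the means are common and known. Short-lived strategic players are standard in incentivized exploration (Mansour, Slivkins, and Syrgkanis 2020), where the issue is obedience to recommendations.

One round of our problem with known means is closest to the *private graph model* of Dughmi and Ghosh (2010). They proved that $1/2$ is the optimal factor for deterministic truthful matching, and that no randomized mechanism exceeds $\sqrt2-1/2\approx0.914$. Later work treats generalized assignment (Chen, Gravin, and Lu 2014), predictions (Colini-Baldeschi et al. 2024) and other packing systems (Cembrano et al. 2026).

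Random serial dictatorship lets the players choose in random order. With common means it coincides with the Ranking algorithm of Karp, Vazirani, and Vazirani (1990), a connection used by Bhalgat, Chakrabarty, and Khanna (2011) and Krysta et al. (2019). Applying that guarantee to the arms above each threshold gives the factor $1-1/e\approx0.632$. The best previous bounds we know for our one-round problem are therefore $0.632$ and $0.914$. The private graph model also permits false claims of access. Our impossibility result applies to it directly, whereas our positive results assume that claims are verifiable, as in Green and Laffont (1986).

The idea of replacing a report by a surrogate with the same distribution comes from Hartline and Lucier (2010), Hartline, Kleinberg, and Malekian (2011), and Bei and Huang (2011). Their reductions use payments. Our contribution is a surrogate rule that needs none and has the optimal worst-case loss.

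## 3 Problem Formulation

There are $N$ players, $K$ arms and $T\ge\max\{2,N,K\}$ rounds. Arm $k$ yields independent rewards in $(0,1]$ from a fixed distribution with unknown mean $\mu_k$. We write $[j]=\{1,\dots,j\}$ and $\Lambda=\sqrt{NKT\ln T}$.

**Walking Arms with Collisions.** At time $t$, player $i$ privately observes $S_i(t)\subseteq[K]$. An *assignment* gives each player an arm from her set or leaves her idle, and uses no arm twice. A *fractional assignment* is a nonnegative matrix $(x_{ik})$, supported on $k\in S_i$, whose row and column sums are at most one.

For weights $q\in(0,1]^K$ and a set $P$ of players, let $W_q(P)$ be the largest total weight of the arms in an assignment using only players in $P$. We do not require the sets to cover $[K]$ or the means to be distinct.

**Networked Information Sharing.** Player $i$ reports a subset $\hat S_i(t)\subseteq S_i(t)$. She is *truthful* if the two sets are equal. As in Xiong and Li (2023), the reports reach all players within the round. We attach the previous round's rewards to the same messages. Fresh public coins are drawn after the reports are made.

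**Policy.** A policy chooses an assignment from the reports, the past observations and the coins, so every player can compute it locally. A player's only strategic choice is her report. In particular, rewards are relayed correctly, and an arm serves only the player scheduled on it.

**Regret.** With all players truthful, define

$$
R^*=\sum_{t=1}^T\mathbb E\,W_\mu([N];S(t)),\qquad
R_\alpha(T)=\alpha R^*-\mathbb E[\text{total reward}].
$$

The usual regret is $R_1(T)$.

**Incentives.** We consider two settings.

*Independent sets and short-lived players.* Given the history before round $t$, the sets $S_i(t)$ are independent across players, with laws $D_{i,t}$. A player cares only about the current round. This models requests that arrive at independent locations.

Let $u_{i,t}(S')$ be her expected reward, given the history, when she reports $S'$ and the others are truthful. The total incentive to hide is

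$$
\Gamma(T)=\sum_{t=1}^T\sum_{i=1}^N
\mathbb E\Big[\max_{S'\subseteq S_i(t)}u_{i,t}(S')-u_{i,t}(S_i(t))\Big].
$$

*Arbitrary walks and long-lived players.* The sets form an arbitrary fixed sequence, unknown to the policy. Let $\gamma(T)$ be the largest increase in expected total reward that one player can obtain by any adaptive reporting strategy while the others are truthful.

**Remark 1.** Both definitions allow a deviating player to know the means. The second also allows her to hide arms in order to distort what is learned. We seek the largest $\alpha$ for which $R_\alpha(T)$ and the relevant incentive are both at most $o(T)$.

## 4 The MPMAB-WA-IC Algorithm

### 4.1 Algorithm Overview

**Information Sharing.** From the messages, each player maintains the total number $n_k(t)$ of past pulls of arm $k$ and their average reward $\hat\mu_k(t)$.

**Exploration.** All players compute the index

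$$
q_k(t)=\min\Big\{1,\ \hat\mu_k(t)+\sqrt{2\ln T/n_k(t)}\Big\},\tag{1}
$$

with $q_k(t)=1$ when $n_k(t)=0$. Note that $q_k(t)\ge1/T$.

**Exploitation.** The players treat the indices as the means and apply a one-round rule under which hiding does not pay.

> **Algorithm 1: MPMAB-WA-IC for player $i$ at time $t$**
>
> 1. Exchange reports and the latest rewards.
> 2. Compute $q=q(t)$ by (1).
> 3. Using the public coins, run `Learn2Swap` for independent sets, or `Learn2Split` for arbitrary walks.
> 4. Pull the assigned arm, if any.

### 4.2 Learn2Swap

This policy uses a law $\pi_i$ for each player's set, fixed before the reports. It is either $D_{i,t}$ or an estimate of it. Let $\Theta_i$ be its support.

Fix a rule $\mathcal M$, possibly randomized, that returns an assignment of maximum $q$-weight. Let $v_i(S)$ be the expected index that $\mathcal M$ gives player $i$ when her set is $S$ and the other sets are drawn independently from their laws $\pi_j$. An idle player receives zero. We now drop the subscript $i$.

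Call $(H,L)\in\Theta^2$ an *inversion* if $H\subsetneq L$ and $v(H)>v(L)$. A player holding $L$ would then rather report $H$. We repair this by exchanging a probability mass $f(H,L)\ge0$ between the two sets:

- On that mass, a player who reports $L$ is entered as $H$ and keeps the resulting arm.
- On an equal mass, a player who reports $H$ is entered as $L$ but stays idle.

The law of the entered set is unchanged, and the value of reporting $S$ becomes

$$
U(S)=v(S)+\frac1{\pi(S)}\Big[\sum_H f(H,S)\big(v(H)-v(S)\big)-v(S)\sum_L f(S,L)\Big].\tag{2}
$$

Here $f$ is zero outside the inversions. We choose $f$ to satisfy the linear constraints

$$
\sum_H f(H,S)+\sum_L f(S,L)\le\pi(S)\quad\text{for all }S\in\Theta,\tag{3}
$$

$$
U(S)\le U(S')\quad\text{for all }S\subseteq S'\text{ in }\Theta,\tag{4}
$$

$$
\sum_S\pi(S)U(S)\ge\frac89\sum_S\pi(S)v(S).\tag{5}
$$

> **Algorithm 2: Learn2Swap**
>
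> 1. For every player, compute $v$ and a solution $f\ge0$ of (3)–(5).
> 2. Independently for each player with report $S\in\Theta$, draw a surrogate. Choose $H$ with probability $f(H,S)/\pi(S)$. Choose $L$ and *mark* her with probability $f(S,L)/\pi(S)$. Otherwise keep $S$.
> 3. Give each player with a report outside $\Theta$ the surrogate $\emptyset$.
> 4. Apply $\mathcal M$ to the surrogates, and leave the marked players idle.

An unmarked player's surrogate is contained in her report, so the output is a valid assignment. The linear program has at most $|\Theta|^2$ variables. We do not claim that the expectations $v(S)$ can be computed exactly in polynomial time.

### 4.3 Learn2Split

For arbitrary walks there is no distribution to preserve. Instead we use the marginal contributions

$$
\varphi_i=W_q([i])-W_q([i-1]),\tag{6}
$$

computed from the reports. They sum to $W_q([N])$. Player $i$ cannot increase $\varphi_i$ by hiding, since the first term can only fall and the second does not involve her.

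The vector $\varphi$ need not be attainable. If $S_1=\{1,2\}$, $S_2=\{1\}$ and $q_1>q_2$, then $\varphi=(q_1,q_2)$, although player 2 cannot reach arm 2. We will show that $\varphi/\ln4$ is always attainable.

Put $\ell=1+\ln T$. The policy uses nested arm sets $B_1\subseteq\dots\subseteq B_N$, where $B_j$ is the arm set of a maximum-weight assignment for $[j]$. It also uses fractional assignments $x$ and $z$ such that

$$
\sum_kx_{ik}q_k=\frac{\varphi_i}{\ln4}\quad\text{for all }i,\tag{7}
$$

$$
\sum_kz_{ik}q_k=\frac{\varphi_i}{\ell}\quad\text{for all }i,\qquad
\sum_iz_{ik}=\frac1\ell\quad\text{for all }k\in B_N.\tag{8}
$$

> **Algorithm 3: Learn2Split**
>
> 1. Compute $B_1,\dots,B_N$ and $\varphi$.
> 2. Find $x$ and $z$ satisfying (7) and (8) by linear programming.
> 3. Sample an assignment with marginals $y=0.999x+0.001z$.

**Remark 2.** The component $z$ explores every arm that enters the marginal contributions. This keeps a long-lived player from profiting from an inflated index that is never corrected.

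## 5 Performance Analysis

We first analyze a single round and then the learning problem. All proofs are in the appendix.

### 5.1 Incentive Guarantees

**Lemma 1.** *For every finite partially ordered set $\Theta$, every probability distribution $\pi$ with support $\Theta$, and every $v:\Theta\to[0,\infty)$, the constraints (3)–(5) have a solution $f\ge0$.*

**Lemma 2.** *Suppose the sets are independent with laws $\pi_i$, and the means equal $q$. Under `Learn2Swap`, no player gains in expectation by hiding when the others are truthful. Every player's expected reward is at least $8/9$ of her expected reward under $\mathcal M$.*

**Remark 3.** The proof uses neither the optimality of $\mathcal M$ nor common means. Thus any assignment rule, with any known nonnegative player-dependent means, can be made Bayesian incentive compatible against hiding. No payments are needed, and each player loses at most one ninth of her expected reward.

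**Lemma 3.** *For all sets and all $q\in(0,1]^K$, some fractional assignment satisfies (7).*

With known means, sampling from this fractional assignment gives a $1/\ln4>0.721$ fraction of the optimum. Truthful reporting then maximizes each player's expected reward, whatever the others report.

**Lemma 4.** *For all sets and all $q\in[1/T,1]^K$, nested sets $B_j$ and a fractional assignment satisfying (8) exist and can be found in polynomial time.*

### 5.2 Regret Analysis

Let $\delta_t=\sum_i d_{\rm TV}(D_{i,t},\pi_{i,t})$ be the total variation error of the laws used in round $t$.

**Theorem 1.** *For independent sets, MPMAB-WA-IC with `Learn2Swap` has no collisions and satisfies*

$$
\max\{R_{8/9}(T),\Gamma(T)\}\le O\big(\sqrt{NKT\ln T}\big)+2N\sum_{t=1}^T\mathbb E\,\delta_t.
$$

*The last term vanishes if the laws are known. Suppose instead that they are unknown, constant over time, and each supported on at most $m$ sets. Using empirical laws makes the last term $O(N^2\sqrt{mT})$.*

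**Theorem 2.** *For every sequence of sets, MPMAB-WA-IC with `Learn2Split` runs in polynomial time, has no collisions, and satisfies*

$$
R_{0.72}(T)\le O\big(\sqrt{NKT\ln T}\big),\qquad
\gamma(T)\le O\big(\sqrt{NKT}\,(\ln T)^{3/2}\big).
$$

For the converse, take $N=K=2n$ and a complete communication graph. There are $n$ *good* arms with constant reward $1$ and $n$ *poor* arms with constant reward $1/2$. A *narrow* player reaches exactly the good arms, and a *wide* player reaches all arms. Put

$$
c_N=\frac89+\frac{2}{9\sqrt N}.
$$

**Theorem 3.** *The following hold for every policy, even one that knows the means.*

*(a) If each player is independently narrow or wide with probability $1/2$ in each round, then*

$$
\mathbb E[\text{total reward}]\le c_NR^*+\Gamma(T)/3.
$$

*(b) Suppose $\gamma(T)\le\gamma$ on every instance in which each player is permanently narrow or permanently wide. Then on one such instance,*

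$$
\mathbb E[\text{total reward}]\le c_NR^*+N\gamma/6.
$$

**Remark 4.** On these instances $R^*\ge NT/2$. For any $\alpha>8/9$ and large enough $N$, a sublinear incentive to hide therefore forces $R_\alpha(T)=\Omega(T)$. Hence the constant in Theorem 1 is optimal.

The proof of Theorem 3 holds for every $T\ge1$. Taking $T=1$ and $\gamma=0$ shows that truthful-in-expectation matching in the private graph model has approximation ratio at least $9/8$. The bound of Dughmi and Ghosh (2010, Theorem 3.3) is approximately $1.0938$.

## 6 Numerical Evaluations

**Evaluation on the Constructed Instance.** We compare policies on the instance of Theorem 3(a), with known means and symmetric tie-breaking. The entries are exact per-round limits as $n\to\infty$.

| Policy and behavior | Narrow player | Wide player | Fraction of optimum |
|---|---|---|---|
| Optimal matching, truthful reports | $1$ | $1/2$ | $1$ |
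| Optimal matching, all poor arms hidden | $1/2$ | $1/2$ | $2/3$ |
| Random serial dictatorship | $1/2$ | $3/4$ | $5/6$ |
| `Learn2Swap` | $2/3$ | $2/3$ | $8/9$ |

In the first row, a wide player doubles her reward by hiding. In the last, constraints (4) and (5) force $f=1/6$. A narrow player is then idle one third of the time, and a wide player receives a good arm one third of the time.

## 7 Conclusion

We studied walking bandits in which players may hide arms. For short-lived players with independent sets, truthful sharing costs exactly one ninth of the optimal reward in the worst case. For arbitrary walks and long-lived players, the best achievable fraction lies between $0.72$ and $8/9$. We have not closed that gap. Our algorithms also rely on verifiable claims and enforced assignments, while the impossibility result remains valid without them.

## Appendix: Proofs of Main Results

The standard facts used below are collected in Lemmas 5 and 6 at the end.

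### A.1 Proof of Theorem 1

**Proof of Lemma 1.** For $f\ge0$, define

$$
G(S)=v(S)\Big(1-\frac{\sum_Lf(S,L)}{\pi(S)}\Big),\qquad
F(S)=v(S)+\frac{\sum_Hf(H,S)\big(v(H)-v(S)\big)}{\pi(S)}.
$$

Then $G\le v\le F$ and $U=F+G-v$.

*Step 1: choosing $f$.* Consider the box $0\le f(H,L)\le2\pi(H)$, with one coordinate per inversion. Replace each coordinate by $f(H,L)+G(H)-F(L)$, clipped to its interval. This continuous map has a fixed point by Brouwer's theorem.

No coordinate of the fixed point is at its upper limit. Otherwise $G(H)\le-v(H)<0\le F(L)$, and the map would decrease that coordinate. Therefore every inversion satisfies

$$
G(H)\le F(L),\quad\text{with equality if }f(H,L)>0.\tag{9}
$$

*Step 2: no element both gives and takes.* If $f(H,L)>0$, call $H$ a *giver*, $L$ a *taker*, and the two *partners*. Givers have $G<v$, and takers have $F>v$.

Suppose $f(H,S)>0$ and $f(S,L)>0$. By transitivity, $(H,L)$ is an inversion. But (9) gives

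$$
G(H)=F(S)>v(S)>G(S)=F(L),
$$

which contradicts (9) for $(H,L)$. Thus givers and takers are disjoint. Since $U=G$ on non-takers and $U=F$ on non-givers, all partners satisfy

$$
v(L)<U(L)=U(H)<v(H).\tag{10}
$$

*Step 3: constraint (3).* A giver $H$ has $G(H)=U(H)>0$, so $\sum_Lf(H,L)<\pi(H)$. For a taker $L$, (10) gives

$$
\pi(L)\big(U(L)-v(L)\big)=\sum_Hf(H,L)\big(v(H)-v(L)\big)
\ge\big(U(L)-v(L)\big)\sum_Hf(H,L).
$$

Dividing by $U(L)-v(L)>0$ proves (3).

*Step 4: constraint (4).* Let $S\subsetneq S'$. If $S$ is a taker, let $H$ be one of its partners, and otherwise let $H=S$. If $S'$ is a giver, let $L$ be one of its partners, and otherwise let $L=S'$. Then

$$
H\subsetneq L,\qquad U(S)=G(H),\qquad U(S')=F(L).
$$

If $(H,L)$ is an inversion, (9) applies. Otherwise $G(H)\le v(H)\le v(L)\le F(L)$. In both cases $U(S)\le U(S')$.

*Step 5: constraint (5).* For a pair of partners, write $a=v(L)$, $b=v(H)$ and $u=U(H)=U(L)$, so that $0\le a<u<b$. Summing (2) shows that the loss is

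$$
\sum_S\pi(S)\big(v(S)-U(S)\big)=\sum_{\text{partners}}f(H,L)\,a.\tag{11}
$$

For a giver $H$ and a taker $L$, the definitions of $G$ and $F$ rearrange to

$$
\pi(H)v(H)=\sum_Lf(H,L)\frac{b^2}{b-u},\qquad
\pi(L)v(L)=\sum_Hf(H,L)\frac{a(b-a)}{u-a},
$$

where the sums run over partners. Now $b^2\ge4a(b-a)$, and Cauchy–Schwarz gives $4/s+1/s'\ge9/(s+s')$ for $s,s'>0$. Hence

$$
\frac{b^2}{b-u}+\frac{a(b-a)}{u-a}
\ge a(b-a)\Big(\frac4{b-u}+\frac1{u-a}\Big)\ge9a.
$$

Because givers and takers are disjoint,

$$
\sum_S\pi(S)v(S)\ge9\sum_{\text{partners}}f(H,L)\,a.
$$

Together with (11), this proves (5). ∎

**Proof of Lemma 2.** By (3), the probabilities in Algorithm 2 are valid. Each inversion moves mass $f(H,L)$ in both directions, so a truthful player's surrogate has law $\pi_j$. The surrogates are independent.

An unmarked player $i$ with surrogate $S$ therefore earns $v_i(S)$ in expectation. It follows that a report $S\in\Theta_i$ earns $U_i(S)\ge0$, while any other report earns zero. By (4), hiding does not help. By (5), each player retains $8/9$ of her expected reward under $\mathcal M$. ∎

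**Proof of Theorem 1.** Fix a round and a history for which $q\ge\mu$ coordinatewise. Write $d_i=d_{\rm TV}(D_{i,t},\pi_{i,t})$, and set $U_i=0$ outside $\Theta_i$. Let $\tilde u_i(S')$ be the expected index received on reporting $S'$ when the other sets follow their true laws. Indices lie in $[0,1]$, so the proof of Lemma 2 gives

$$
|\tilde u_i(S')-U_i(S')|\le\delta_t-d_i.
$$

For $S\in\Theta_i$ and $S'\subseteq S$, we obtain

$$
u_{i,t}(S')\le\tilde u_i(S')\le\tilde u_i(S)+2(\delta_t-d_i).
$$

The event $S_i(t)\notin\Theta_i$ has probability at most $d_i$, and the gain on that event is at most one.

Let $w_t$ be the conditional expectation of $\sum_{k\text{ pulled}}(q_k-\mu_k)$. Then

$$
w_t=\sum_i\mathbb E\big[\tilde u_i(S_i(t))-u_{i,t}(S_i(t))\big],
$$

and each difference inside the expectation is nonnegative. The round therefore contributes at most $w_t+2N\delta_t$ to $\Gamma(T)$.

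Next consider the expected total index collected minus $\frac89W_q([N])$, as a function of the sets. It takes values in $[-N,N]$. By Lemma 2, its mean under $\prod_i\pi_{i,t}$ is nonnegative, so its mean under the true laws is at least $-2N\delta_t$. Since $W_q\ge W_\mu$, the round also contributes at most $w_t+2N\delta_t$ to $R_{8/9}(T)$.

A round with $q\not\ge\mu$ contributes at most $N$ to either quantity. Summing over rounds and applying Lemma 5 proves the main bound.

Finally, the empirical law of $t-1\ge1$ samples on at most $m$ points has expected total variation error at most $\frac12\sqrt{m/(t-1)}$. This follows by bounding each coordinate's error by its standard deviation and applying Cauchy–Schwarz. With any choice of laws in the first round, $\sum_t\mathbb E\delta_t\le N(1+\sqrt{mT})$. ∎

### A.2 Proof of Theorem 2

Let $\nu(P,s)$ be the largest number of players in $P$ that can be matched to arms of weight at least $s$.

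**Proof of Lemma 3.** The vectors $(\sum_kx_{ik}q_k)_i$, as $x$ ranges over the fractional assignments, form a polytope that is downward closed in the nonnegative orthant. By separation, it suffices to show for every $\lambda\ge0$ that

$$
\sum_i\lambda_i\varphi_i\le(\ln4)\,V,\qquad
V=\max_x\sum_{i,k}\lambda_iq_kx_{ik}.
$$

By linear programming duality, there are $p_i,r_k\ge0$ with

$$
\sum_ip_i+\sum_kr_k=V,\qquad
p_i+r_k\ge\lambda_iq_k\quad\text{whenever }k\in S_i.
$$

By Lemma 6, $W_q$ is submodular. For $i\in P$, this gives $\varphi_i\le W_q(P\cap[i])-W_q(P\cap[i-1])$. Summing yields $\sum_{i\in P}\varphi_i\le W_q(P)$. With $P_\theta=\{i:\lambda_i\ge\theta\}$, it follows that

$$
\sum_i\lambda_i\varphi_i
=\int_0^\infty\sum_{i\in P_\theta}\varphi_i\,d\theta
\le\int_0^\infty\!\!\int_0^\infty\nu(P_\theta,s)\,ds\,d\theta.\tag{12}
$$

We bound the integrand by a vertex cover. At a point $(s,\theta)$ with positive coordinates, select

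- player $i$ if $\theta\le\lambda_i$ and $s(\lambda_i-\theta/2)\le p_i$;
- arm $k$ if $s\le q_k$ and $\theta(q_k-s/2)\le r_k$.

If $k\in S_i$, $\lambda_i\ge\theta$ and $q_k\ge s$, then

$$
s(\lambda_i-\theta/2)+\theta(q_k-s/2)
=\lambda_iq_k-(\lambda_i-\theta)(q_k-s)\le p_i+r_k.
$$

So at least one of $i$ and $k$ is selected. Hence $\nu(P_\theta,s)$ is at most the number of selected players and arms.

If $\lambda_i>0$, the region in which player $i$ is selected has area

$$
\int_0^{\lambda_i}\frac{p_i}{\lambda_i-\theta/2}\,d\theta=p_i\ln4.
$$

If $\lambda_i=0$, that region is empty. Likewise, the region for arm $k$ has area $r_k\ln4$. The right side of (12) is therefore at most $(\ln4)V$. ∎

**Proof of Lemma 4.** We construct the sets inductively, starting with $B_0=\emptyset$. Let $M$ be the chosen optimal assignment for $[j-1]$, and let $M'$ be any optimal assignment for $[j]$. Let $C$ be the component of their symmetric difference containing player $j$, which is empty if $j$ is idle in $M'$.

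The other components cannot improve $M$, so $M\triangle C$ is optimal for $[j]$. The path $C$ starts at $j$ and enters each of its arms through an edge of $M'$. Switching along it thus loses no arm and adds at most one. Either $B_j=B_{j-1}$ and $\varphi_j=0$, or $B_j$ gains one arm, whose weight is $\varphi_j$.

For $s\in(0,1]$, put

$$
Q_s=\{j:\varphi_j\ge s\},\qquad A_s=\{k\in B_N:q_k\ge s\}.
$$

These sets have equal size. Consider the matroid of player sets that can be matched into $A_s$. The rank of $[j]$ is at least $|B_j\cap A_s|$ and at most $\nu([j],s)$. These two numbers are equal by Lemma 6. The rank therefore increases exactly at the indices $j\in Q_s$, so $Q_s$ is independent. Hence there is a perfect matching $M_s$ between $Q_s$ and $A_s$. We take $M_s$ constant between consecutive values of $\varphi$.

Define

$$
z_{ik}=\frac1{\ell q_k}\int_0^1\mathbf 1\{(i,k)\in M_s\}\,ds.
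$$

Player $i$ is matched exactly when $s\le\varphi_i$, and arm $k\in B_N$ exactly when $s\le q_k$. This proves (8) and bounds the column sums. Every arm in $M_s$ has weight at least $\max\{s,1/T\}$, so

$$
\sum_kz_{ik}\le\frac1\ell\int_0^1\frac{ds}{\max\{s,1/T\}}=1.
$$

The construction requires $O(N)$ matching computations. ∎

**Proof of Theorem 2.** Lemmas 3, 4 and 6 show that Algorithm 3 is well defined and runs in polynomial time. By (7) and (8),

$$
\sum_ky_{ik}q_k=\alpha\varphi_i,\qquad
\alpha=\frac{0.999}{\ln4}+\frac{0.001}{\ell}\in(0.72,1).\tag{13}
$$

When $q\ge\mu$, the expected total index collected is $\alpha W_q([N])\ge0.72\,W_\mu([N])$. Lemma 5 now gives the regret bound.

For the incentive bound, fix any reporting strategy of player $i$, with the others truthful. Write $\varphi_i(\hat S;w)$ for (6) with reports $\hat S$ and weights $w$. Define

$$
e_t=\sum_{k\in B_N(t)}|q_k(t)-\mu_k|.
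$$

Given the history and reports, each arm in $B_N(t)$ is pulled with probability at least $1/(1000\ell)$. Lemma 5 therefore gives $\sum_t\mathbb E e_t=O(\ell\Lambda)$.

Suppose $q\ge\mu$. For every $j$, the $q$-optimal arm set $B_j$ is contained in $B_N$. Evaluating its assignment under $\mu$ gives

$$
0\le W_q([j])-W_\mu([j])\le e_t.
$$

Consequently $|\varphi_i(\hat S;q)-\varphi_i(\hat S;\mu)|\le e_t$. By (13), the player's conditional expected reward satisfies

$$
\Big|\sum_ky_{ik}\mu_k-\alpha\varphi_i(\hat S;\mu)\Big|
\le e_t+\sum_ky_{ik}|q_k-\mu_k|.
$$

When $q\not\ge\mu$, the left side is at most one. Summing and using Lemma 5, we obtain, uniformly over her strategies,

$$
\Big|\mathbb E[\text{total reward of }i]
-\alpha\sum_t\mathbb E\,\varphi_i(\hat S(t);\mu)\Big|=O(\ell\Lambda).\tag{14}
$$

In every round, $\varphi_i(\hat S(t);\mu)\le\varphi_i(S(t);\mu)$, with equality under truthful reporting. Applying (14) to her strategy and to the truthful strategy gives $\gamma(T)=O(\ell\Lambda)$. ∎

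### A.3 Proof of Theorem 3

For part (b), make each player permanently narrow or wide by an independent fair coin, and include these coins in all expectations. We can then treat both parts together.

Under truthful play, define the following expected totals over the horizon:

- $h$ counts good arms received by narrow players;
- $g$ counts good arms received by wide players;
- $d$ counts poor arms received by wide players.

The expected total reward is $h+g+d/2$. Each round has $n$ good arms and, in expectation, $n$ wide players. Thus

$$
h+g\le nT,\qquad g+d\le nT.
$$

A wide player who reports only the good arms is indistinguishable from a narrow player. In part (a) she does so for one round, and in part (b) for the whole horizon. Her kind is a fair coin, independent of the other players' kinds and, in part (a), of the history. The expected rewards from these unilateral deviations, summed over players and rounds, therefore equal $h$. Hence

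$$
h-(g+d/2)\le I,
$$

where $I=\Gamma(T)$ in part (a) and $I=N\gamma/2$ in part (b). Combining the three inequalities gives

$$
h+g+\frac d2
=\frac23(h+g)+\frac23(g+d)+\frac13\Big(h-g-\frac d2\Big)
\le\frac43nT+\frac I3.\tag{15}
$$

If $Y$ players are wide, the optimal reward in that round is $n+\frac12\min\{n,Y\}$. It is attained by giving poor arms to $\min\{n,Y\}$ wide players and the good arms to $n$ other players.

Here $Y$ is binomial with parameters $2n$ and $1/2$, so

$$
\mathbb E(n-Y)_+=\tfrac12\mathbb E|Y-n|\le\tfrac12\sqrt{n/2}.
$$

The expected optimal total reward $\bar R^*$ therefore satisfies

$$
\bar R^*\ge T\Big(\frac32n-\frac14\sqrt{n/2}\Big),\qquad \bar R^*\ge nT.
$$

It follows that

$$
\frac43nT\le\frac89\bar R^*+\frac29T\sqrt{n/2}\le c_N\bar R^*.
$$

Together with (15), this proves part (a). It also proves the inequality of part (b) on average over the instances, and hence for at least one of them. ∎

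### A.4 Auxiliary Lemmas

The first lemma is the usual confidence-bound calculation.

**Lemma 5.** *Under any policy and any reporting strategies, the indices (1) satisfy*

$$
N\sum_{t=1}^T\mathbb P\big(q(t)\not\ge\mu\big)\le2,\qquad
\mathbb E\sum_{t=1}^T\ \sum_{k\text{ pulled at }t}|q_k(t)-\mu_k|=O(\Lambda).
$$

*Proof.* Apply Hoeffding's inequality and a union bound over arms and sample sizes. With probability at least $1-2K/T^3$, the average of the first $j$ samples of each arm is within $\sqrt{2\ln T/j}$ of its mean, for every $j\le T$. The complementary event contributes at most $2NK/T^2\le2$ to either quantity.

On the good event, $q(t)\ge\mu$ for all $t$. The first pull of an arm contributes at most one, and a pull after $j\ge1$ samples contributes at most $2\sqrt{2\ln T/j}$. If arm $k$ is pulled $m_k$ times, then $\sum_km_k\le NT$. The total is thus at most

$$
K+4\sqrt{2\ln T}\sum_k\sqrt{m_k}\le K+4\sqrt2\,\Lambda=O(\Lambda).\qquad∎
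$$

**Lemma 6** (bipartite matching and transversal matroids; see Schrijver 2003).

*(i) Every fractional assignment is a convex combination of assignments, and such a combination can be found in polynomial time.*

*(ii) On either side of a bipartite graph, the subsets that can be covered by a matching form a matroid. In particular, $\nu(\cdot,s)$ is submodular.*

*(iii) For positive weights $q$, every maximum-weight assignment for $P$ uses exactly $\nu(P,s)$ arms of weight at least $s$, for each $s>0$. Consequently,*

$$
W_q(P)=\int_0^\infty\nu(P,s)\,ds,
$$

*and $W_q$ is submodular.*
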